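# A Sharp Rate of the Shrinking Projection Method for an Equilibrium Problem with Nonlinear Mappings under an Error Bound and a Dimension Condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Shinzato and Takahashi proved that the shrinking projection method converges strongly to the nearest common solution of an equilibrium problem, a variational inequality and a fixed point problem. We determine its worst-case rate under two further assumptions: a local linear error bound holds, and the normals of the cuts span at most $d$ dimensions. The second assumption is automatic in $\mathbb R^d$. We prove that the error after $n$ steps is at most $M\exp(-qn^{1/d})$, although the solution set need not be smooth, polyhedral or a single point. The exponent $1/d$ is optimal for every $d$, so linear convergence can fail even in the plane. We also treat piecewise affine problems, split feasibility problems in a Hilbert space with finitely many measurements, and problems with a unique solution.

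**Key words and phrases:** *Hilbert space, equilibrium problem, nonexpansive mapping, inverse-strongly monotone mapping, shrinking projection method, error bound, rate of convergence.*

**Math. Subj. Class.:** *47H05, 47H09, 47J25, 90C25.*

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. Given $f:C\times C\to\mathbb R$ and $A,S:C\to H$, we consider the solution sets
$$EP(f)=\{z\in C: f(z,y)\ge0\ \text{ for all }y\in C\},$$
$$VI(C,A)=\{z\in C:\langle y-z,Az\rangle\ge0\ \text{ for all }y\in C\},$$
and $F(S)=\{z\in C:Sz=z\}$. We call $S$ nonexpansive if it is $1$-Lipschitz. For $\alpha>0$, we call $A$ $\alpha$-inverse-strongly monotone if
$$\langle y-z,Ay-Az\rangle\ge\alpha\|Ay-Az\|^2\qquad(y,z\in C).$$

Takahashi, Takeuchi and Kubota [18] introduced the shrinking projection method. Unlike the hybrid methods in [4, 13], it keeps every half-space that it generates. Shinzato and Takahashi applied it to the three problems above. Conditions (A1)–(A4) and the resolvent $T_r$ in their theorem are recalled in Section 2.

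**Theorem 1.1** (Shinzato and Takahashi [17]). *Assume that $f$ satisfies (A1)–(A4), $S$ is nonexpansive, $A$ is $\alpha$-inverse-strongly monotone, and $\Omega=F(S)\cap VI(C,A)\cap EP(f)\ne\emptyset$. Starting from $x_0=x\in C$ and $C_0=C$, define*
$$\begin{cases}u_n=T_{r_n}x_n,\\ y_n=\alpha_nx_n+(1-\alpha_n)SP_C(u_n-\lambda_nAu_n),\\ C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=P_{C_{n+1}}x,\end{cases}\tag{1.1}$$
*where $0\le\alpha_n\le c<1$, $r_n\ge r>0$ and $0<a\le\lambda_n\le b<2\alpha$. Then $x_n\to p:=P_\Omega x$ strongly.*

Later work extended the method to Banach spaces and to families of problems; see Kimura and Takahashi [11] and, recently, Uba [19]. These theorems give no rate. The closest quantitative result known to us is due to Pang [14]. Under a linear error bound, he obtained the rate $O(1/n)$ in objective value for a generalization of Haugazeau's hybrid method. The same argument gives $\|x_n-p\|=O(n^{-1/2})$ for (1.1); see Remark 3.4. Barros, Guigues, Behling and Santos [3] obtained polynomial rates for Halpern-type iterations under Hölder error bounds. These estimates make no use of the accumulated half-spaces.

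In this paper, motivated by [14] and [17], we show that the accumulated half-spaces give a rate faster than every power of $n$. We change neither the iteration nor the parameter conditions. If the normals of the cuts span at most $d$ dimensions and a local linear error bound holds, then
$$\|x_n-p\|\le M\exp(-qn^{1/d})$$
for some $M,q>0$ (Theorem 3.3). When $C$ is finite dimensional, the same theorem bounds the number of iterations in terms of a modulus of the problem, with no error bound assumed. Theorem 3.5 shows that the exponent $1/d$ cannot be increased for any $d$. Section 4 gives three applications, one of them in infinite dimensions. Our constant $q$ decreases quickly with $d$, so the results concern fixed $d$.

We view (1.1) as a cutting-plane method in the sense of Kelley [10]. The use of Helly's theorem to select a few determining constraints is familiar from generalized linear programming [1]. The geometric scales near a vertex in our example resemble those in cap covering estimates [2]. To our knowledge, the counting argument of Lemma 3.1 and the two rate theorems are new.

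## 2 Preliminaries

We write $|B|$ for the cardinality of a finite set $B$. If $D$ is nonempty, closed and convex, then
$$\|z-P_Dx\|^2\le\|z-x\|^2-\|P_Dx-x\|^2\qquad(x\in H,\ z\in D).\tag{2.1}$$
If $A$ is $\alpha$-inverse-strongly monotone and $0<\lambda\le2\alpha$, then $I-\lambda A$ is nonexpansive. For every $\lambda>0$, the fixed point set of $P_C(I-\lambda A)$ is $VI(C,A)$.

The assumptions on $f$ are the following, for all $x,y,z\in C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([6, 8]). *Assume (A1)–(A4). For $s>0$ and $z\in H$, exactly one point $u=T_sz\in C$ satisfies*
$$f(u,y)+\tfrac1s\langle y-u,u-z\rangle\ge0\qquad(y\in C).$$
*The mapping $T_s$ is firmly nonexpansive, and $F(T_s)=EP(f)$.*

In particular, the set $\Omega$ in Theorem 1.1 is closed and convex. We measure the failure of $z\in C$ to solve the three problems by
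$$\operatorname{res}(z)=\|z-Sz\|+\|z-P_C(z-Az)\|+\|z-T_1z\|.$$
This function is continuous and vanishes exactly on $\Omega$. We say that a **local error bound** holds at $p\in\Omega$ if there is $\kappa>0$ such that
$$\operatorname{dist}(z,\Omega)\le\kappa\operatorname{res}(z)\quad\text{for all }z\in C\text{ sufficiently near }p.$$

The next two lemmas are standard.

**Lemma 2.2.** *For $s>0$ and $z\in C$,*
$$\|z-T_1z\|\le\frac{2\|z-T_sz\|}{\min\{1,s\}},\qquad \|z-P_C(z-Az)\|\le\frac{2\|z-P_C(z-sAz)\|}{\min\{1,s\}}.$$

*Proof.* Put $u=T_sz$ and $v=T_1z$. Adding their defining inequalities and using (A2) gives $\langle v-u,(u-z)/s-(v-z)\rangle\ge0$. Hence $\|v-u\|\le|1-1/s|\,\|u-z\|$, and the first estimate follows. For the second, apply the first to the bifunction $(y,y')\mapsto\langle Az,y'-y\rangle$, whose resolvent at $z$ is $P_C(z-sAz)$. □

**Lemma 2.3.** *Let $C_0\supset C_1\supset\cdots\supset\Omega\ne\emptyset$ be closed convex sets and let $x\in H$. Put*
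$$x_n=P_{C_n}x,\quad p=P_\Omega x,\quad R=\|x-p\|,\quad t_n=\|x_n-x\|^2,\quad \rho_n=\operatorname{dist}(x_n,\Omega).$$
*Then $\|x_{n+1}-x_n\|^2\le t_{n+1}-t_n$, and*
$$\rho_n^2\le\|x_n-p\|^2\le R^2-t_n\le2R\rho_k\qquad(k\le n).\tag{2.2}$$

*Proof.* Everything except the last inequality follows from (2.1) and $p\in\Omega$. For the last one, use $t_k\le t_n\le R^2$ and $R\le\sqrt{t_k}+\rho_k$. □

We also need four classical facts.

**(F1)** *Helly's theorem.* If a finite family of convex subsets of $\mathbb R^d$ has empty intersection, then so does a subfamily with at most $d+1$ members.

**(F2)** *The convex alternative* [9]. Let $\varphi_1,\dots,\varphi_k$ be real convex functions on a nonempty convex set $D$. If they are not all negative at any one point of $D$, then some convex combination of them is nonnegative on $D$.

**(F3)** *The volume bound.* In a normed space of dimension at most $k$, a ball of radius $s$ contains at most $(1+2s/\delta)^k$ points with mutual distances at least $\delta$.

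**(F4)** *Kirszbraun's theorem* [12]. A nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.

## 3 Strong convergence theorem with a sharp rate

We first count the steps of a general cutting procedure. The symbol $(C-C)^\perp$ denotes the set of vectors orthogonal to all differences of points of $C$.

**Lemma 3.1.** *Let $\Omega\subset C$ be nonempty, closed and convex, let $x\in C$, and let $V$ be a subspace of dimension at most $d$, where $d\ge1$. For $0\le n<N$, let $\ell_n$ be a continuous affine function such that $\ell_n\le0$ on $\Omega$ and the gradient of $\ell_n$ is a unit vector in $V+(C-C)^\perp$. Put*
$$C_0=C,\qquad C_{n+1}=\{z\in C_n:\ell_n(z)\le0\},$$
*and use the notation of Lemma 2.3. Suppose that $0<\gamma\le1$, $0<\delta\le R$, and*
$$\rho_n\ge\delta,\qquad \ell_n(x_n)\ge\gamma\rho_n\qquad(0\le n<N).$$
*Then*
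$$N\le\left[7\left(\frac{11d}{\gamma}\right)^{d+1}\log_2\frac{2R}{\gamma\delta}\right]^d.$$

*Proof.* All indices below lie in $\{0,\dots,N-1\}$. Each $\ell_j$ is $1$-Lipschitz and nonpositive on $\Omega$. Therefore
$$\ell_j(x_i)\le\rho_i\ \text{ for all }i,j,\qquad \ell_j(x_i)\le0\ \text{ for }j<i.\tag{3.1}$$
For $m\ge1$ we have $\|x_m-x_{m-1}\|\ge\gamma\rho_{m-1}$, so Lemma 2.3 gives
$$t_m-t_{m-1}\ge\gamma^2\rho_{m-1}^2>0.\tag{3.2}$$
Put $\Gamma=\log_2(2R/(\gamma\delta))\ge1$ and $Q=(11d/\gamma)^{d+1}$.

**Step 1. Each iterate is determined by at most $d$ cuts.** There are $v_j\in V$ such that
$$\ell_j(z)=\ell_j(x)+\langle v_j,P_V(z-x)\rangle\qquad(z\in C).\tag{3.3}$$
For $m\ge1$, consider the following convex subsets of $V$:
$$\{P_V(z-x):z\in C,\ \|z-x\|^2<t_m\},\qquad \{y\in V:\ell_j(x)+\langle v_j,y\rangle\le0\}\quad(j<m).$$
Their intersection is empty, while those of the second kind all contain $P_V(p-x)$. By (F1), there is $B_m\subset\{0,\dots,m-1\}$ with $|B_m|\le d$ such that
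$$\text{no }z\in C\text{ satisfies }\|z-x\|^2<t_m\text{ and }\ell_j(z)\le0\text{ for all }j\in B_m.\tag{3.4}$$
Set $B_0=\emptyset$.

Call an interval $I$ of indices a *$k$-interval* if $|B_m\cap I|\le k$ for every $m\in I$. Let $N_k$ be the largest cardinality of a $k$-interval. Then $N_d=N$.

Suppose that $I$ has least element $e$ and that $m\in I\setminus\{e\}$. The point $x_e$ satisfies all cuts with index below $e$, and $t_e<t_m$. Thus (3.4) gives $B_m\cap I\ne\emptyset$. In particular, $N_0=1$. It remains to prove
$$N_k\le7Q\Gamma N_{k-1}\qquad(1\le k\le d).\tag{3.5}$$

**Step 2. Division into phases.** Fix a $k$-interval $I$ with least element $e$. For $m\in I\setminus\{e\}$, define
$$\rho_m^*=\min_{e\le i\le m}\rho_i,\qquad \Lambda_m=\max_{e\le i<m}\frac{t_m-t_i}{\rho_i}.$$
The first sequence is nonincreasing and lies in $[\delta,R]$. The second is nondecreasing and, by (3.2), lies in $[\gamma^2\delta,R^2/\delta]$.

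Divide $I\setminus\{e\}$ into maximal intervals, called phases, on which both $\lfloor\log_2\rho_m^*\rfloor$ and $\lfloor\log_2\Lambda_m\rfloor$ are constant. The number of phases is at most
$$1+\Big(1+\log_2\frac R\delta\Big)+\Big(1+\log_2\frac{R^2}{\gamma^2\delta^2}\Big)\le3\Gamma.$$

Let $J$ be a phase with least element $m_0$. Choose $i_0$ with $e\le i_0\le m_0$ and $\rho_{i_0}=\rho^*_{m_0}$. For $i,m\in J$ we have $\Lambda_i\le2\Lambda_m$ and $\rho_{i_0}\le2\rho_i^*\le2\rho_i$. Consequently,
$$t_i-t_m\le t_i-t_{i_0}\le\Lambda_i\rho_{i_0}\le4\Lambda_m\rho_i.\tag{3.6}$$

**Step 3. One determining cut is bounded on the whole phase.** Fix $m\in J$. Points of $C_e$ satisfy all cuts with index below $e$. By (3.4) and (F2), there are nonnegative numbers $\mu$ and $\mu_j$ $(j\in B_m\cap I)$, not all zero, such that
$$\mu(\|z-x\|^2-t_m)+\sum_{j\in B_m\cap I}\mu_j\ell_j(z)\ge0\qquad(z\in C_e).\tag{3.7}$$
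Taking $z=x_e$ shows that $\sum_j\mu_j>0$. We normalize so that $\sum_j\mu_j=1$.

Taking $z=x_i$ with $e\le i<m$ and using (3.1), we get $\mu(t_m-t_i)\le\rho_i$. Hence $\mu\Lambda_m\le1$. Taking $z=x_i$ with $i\in J$ and using (3.6), we then get
$$\sum_j\mu_j\ell_j(x_i)\ge-\mu(t_i-t_m)\ge-4\rho_i.$$
Choose $j(m)\in B_m\cap I$ with $\mu_{j(m)}\ge1/d$. The other terms of the last sum add up to at most $\rho_i$. It follows that
$$-5d\rho_i\le\ell_{j(m)}(x_i)\le\rho_i\qquad(i\in J).\tag{3.8}$$

**Step 4. Few such cuts are created during the phase.** Let $E=J\cap\{j(m):m\in J\}$. To $j\in E$ associate the vector
$$\big(\ell_j(x_i)/\rho_i\big)_{i\in J}\in\mathbb R^J,$$
where $\mathbb R^J$ has the maximum norm. By (3.3), these vectors lie in a subspace of dimension at most $d+1$. By (3.8), their norms are at most $5d$. If $j<j'$ belong to $E$, then $\ell_j(x_{j'})\le0$ and $\ell_{j'}(x_{j'})\ge\gamma\rho_{j'}$, so the two vectors are at distance at least $\gamma$. Thus (F3) yields
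$$|E|\le(1+10d/\gamma)^{d+1}\le Q.$$

Split $J$ immediately after each element of $E$. This produces at most $2Q$ intervals. Let $I'$ be one of them and let $m\in I'$. If $j(m)$ belonged to $I'$, it would be an element of $E$ that is not last in $I'$, because $j(m)<m$. This is impossible. Hence $j(m)\in(B_m\cap I)\setminus I'$, and $I'$ is a $(k-1)$-interval.

We conclude that $|I|\le1+6Q\Gamma N_{k-1}$. This proves (3.5) and the lemma. □

Next we estimate the depth of the cuts in (1.1). The argument is of the kind used for compositions of averaged mappings in [5]. With the constants of Theorem 1.1, put
$$\omega=1-\frac b{2\alpha},\qquad \vartheta=\min\{1,a,r\},\qquad L=\frac{484}{(1-c)\vartheta^2\omega}.$$

**Lemma 3.2.** *Under the assumptions of Theorem 1.1, $\Omega\subset C_n$ and*
$$\operatorname{res}(x_n)^2\le\frac L2\operatorname{dist}(x_n,\Omega)\,\|x_n-y_n\|\qquad(n\ge0).$$

*Proof.* Put $z_n=P_C(u_n-\lambda_nAu_n)$ and $g_n=x_n-Sz_n$, and let $w\in\Omega$. The characterization of $P_C$ and the inequality $\langle Aw,z_n-w\rangle\ge0$ give
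$$\begin{aligned}\langle u_n-z_n,z_n-w\rangle&\ge\lambda_n\langle Au_n-Aw,z_n-w\rangle\\&\ge\lambda_n\alpha\|Au_n-Aw\|^2-\lambda_n\|Au_n-Aw\|\,\|u_n-z_n\|\\&\ge-\frac{\lambda_n}{4\alpha}\|u_n-z_n\|^2.\end{aligned}$$
Hence $\|z_n-w\|^2\le\|u_n-w\|^2-\omega\|u_n-z_n\|^2$. Since $T_{r_n}$ is firmly nonexpansive and $S$ is nonexpansive,
$$\|Sz_n-w\|^2\le\|x_n-w\|^2-\|x_n-u_n\|^2-\omega\|u_n-z_n\|^2.$$
In particular, $\|y_n-w\|\le\|x_n-w\|$, and $\Omega\subset C_n$ follows by induction.

Now take $w=P_\Omega x_n$ and substitute $Sz_n=x_n-g_n$. We obtain
$$\|g_n\|^2+\|x_n-u_n\|^2+\omega\|u_n-z_n\|^2\le2\rho_n\|g_n\|,\qquad \rho_n=\operatorname{dist}(x_n,\Omega).$$
Each of the three norms on the left is therefore at most $\Delta=(2\rho_n\|g_n\|/\omega)^{1/2}$. By nonexpansiveness,
$$\|x_n-Sx_n\|\le\|g_n\|+\|z_n-x_n\|\le3\Delta,$$
$$\|x_n-P_C(x_n-\lambda_nAx_n)\|\le\|x_n-z_n\|+\|u_n-x_n\|\le3\Delta.$$
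Lemma 2.2 gives $\operatorname{res}(x_n)\le3\Delta+6\Delta/\vartheta+2\Delta/\vartheta\le11\Delta/\vartheta$. Finally, $\|x_n-y_n\|\ge(1-c)\|g_n\|$. □

We can now prove the main theorem.

**Theorem 3.3.** *Let the data and the sequence $\{x_n\}$ be as in Theorem 1.1. Put $p=P_\Omega x$, and assume $R=\|x-p\|>0$. Suppose that there is a subspace $V$ of dimension at most $d$, where $1\le d<\infty$, such that*
$$x_n-y_n\in V+(C-C)^\perp\qquad(n\ge0).\tag{3.9}$$
*This holds automatically if the affine hull of $C$ has dimension at most $d$.*

*(1) Let $0<\varepsilon\le R$. Suppose that $\kappa\ge1$ satisfies $\operatorname{dist}(z,\Omega)\le\kappa\operatorname{res}(z)$ on*
$$D_\varepsilon=\{z\in C:\|z-p\|\le R,\ \operatorname{dist}(z,\Omega)\ge\varepsilon^2/(2R)\}.$$
*Then $\|x_n-p\|\le\varepsilon$ whenever*
$$n\ge\left[7(11dL\kappa^2)^{d+1}\log_2\frac{4L\kappa^2R^2}{\varepsilon^2}\right]^d.\tag{3.10}$$
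*If $C$ is finite dimensional, such a number $\kappa=\kappa(\varepsilon)$ always exists.*

*(2) If a local error bound holds at $p$, then there are $M,q>0$ such that*
$$\|x_n-p\|\le M\exp(-qn^{1/d})\qquad(n\ge0).\tag{3.11}$$

*Proof.* We use the notation of Lemma 2.3.

(1) Put $\delta=\varepsilon^2/(2R)$ and $\gamma=1/(L\kappa^2)$. Suppose that $\rho_n\ge\delta$ for all $n<N$. By (2.2), these iterates belong to $D_\varepsilon$. Lemma 3.2 gives
$$\tfrac12\|x_n-y_n\|\ge\gamma\rho_n>0\qquad(n<N).\tag{3.12}$$
Define
$$\ell_n(z)=\frac{\|y_n-z\|^2-\|x_n-z\|^2}{2\|x_n-y_n\|}.$$
This function is affine, with gradient $(x_n-y_n)/\|x_n-y_n\|$. It defines the $n$th cut, is nonpositive on $\Omega$, and satisfies $\ell_n(x_n)=\|x_n-y_n\|/2$.

By Lemma 3.1, $N$ is at most the right-hand side of (3.10). Hence $\rho_k<\delta$ for some $k$ not exceeding that number. For $n\ge k$, (2.2) yields $\|x_n-p\|^2\le2R\delta=\varepsilon^2$.

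If $C$ is finite dimensional, then $D_\varepsilon$ is compact, and $\operatorname{res}$ is continuous and positive on it. So a suitable $\kappa$ exists.

(2) By Theorem 1.1, the local error bound applies to all but finitely many iterates. Moreover, $\operatorname{res}(x_n)>0$ whenever $\rho_n>0$. After enlarging $\kappa$, we therefore have $\kappa\ge1$ and
$$\rho_n\le\kappa\operatorname{res}(x_n)\qquad(n\ge0).\tag{3.13}$$
The proof of (1) used the error bound only at the iterates, so its conclusion holds with this $\kappa$ for every $\varepsilon\in(0,R]$. Solving (3.10) for $\varepsilon$ gives
$$\|x_n-p\|\le2\kappa\sqrt L\,R\,\exp\left(-\frac{(\ln2)\,n^{1/d}}{14(11dL\kappa^2)^{d+1}}\right).$$
When the right-hand side exceeds $R$, this inequality follows directly from (2.2). □

**Remark 3.4.** Without (3.9), assumption (3.13) still gives $t_{n+1}-t_n\ge\gamma^2\rho_n^2$. By (2.2), the numbers $e_n=R^2-t_n$ then satisfy $e_{n+1}\le e_n-\gamma^2e_n^2/(4R^2)$. Hence $\|x_n-p\|\le2R/(\gamma\sqrt n)$ for $n\ge1$. This is the type of estimate obtained in [14].

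The exponent in (3.11) is optimal, even for a single nonexpansive mapping and a constant relaxation parameter.

**Theorem 3.5.** *Let $d\ge1$ and $0\le c<1$. There are a nonexpansive mapping $S:\mathbb R^d\to\mathbb R^d$, a point $x$ and a constant $M>0$ with the following properties. The set $\Omega=F(S)$ is an orthant, and*
$$\operatorname{dist}(z,\Omega)\le2\|z-Sz\|\qquad(z\in\mathbb R^d).$$
*The sequence (1.1) with $C=\mathbb R^d$, $f=0$, $A=0$ and $\alpha_n\equiv c$ satisfies*
$$\|x_n-P_\Omega x\|\ge\operatorname{dist}(x_n,\Omega)\ge\exp(-Mn^{1/d})\qquad(n\ge0).$$

*Proof.* Put $m=d-1$ and $\theta=(1-c)/2$. Write points as $(s,h)\in\mathbb R\times\mathbb R^m$, and let
$$\Omega=\{(s,h):s\le0,\ h_1,\dots,h_m\ge0\},\qquad x=(1,0).$$
If $d=1$, take $S=P_\Omega$; then $x_n=(1-\theta)^n$. From now on, $m\ge1$.

Let $0<\eta\le1/(2m)$ be a small number, to be fixed in Step 4. Put
$$K=\eta^{-2},\qquad \theta_i=(1-i\eta)\theta\in[\theta/2,\theta]\quad(1\le i\le m).$$
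The constants in $O(\eta)$ depend only on $d$ and $\theta$. We prescribe a sequence $\{\xi_n\}$ and then construct a mapping that generates it.

**Step 1. The points.** The sequence is divided into stages $\tau=0,1,2,\dots$. In stage $\tau$, the first coordinate is $s=(1-\theta)^\tau$. Let $J=J_\tau$ be the largest positive integer with
$$sK^{2mJ}\le\frac{\theta}{4m},\tag{3.14}$$
and let $J_\tau=0$ if there is none.

To each word $(w_1,\dots,w_k)$ with $0\le k\le m$ and letters in $\{1,\dots,J\}$, associate the point $(s,h)$ given by
$$h_i=sK^{(m-i)J+w_i}\quad(i\le k),\qquad h_i=0\quad(i>k).$$
We call $k$ the length of this point. Its coordinates satisfy
$$sK^{mJ}\ge h_1\ge\dots\ge h_k\ge Ks.$$
Within one stage, distinct positive values of the same coordinate differ by a factor of at least $K$.

List the points stage by stage, ordering each stage lexicographically by $h$. Denote the resulting sequence by $\xi_n=(s_n,h^n)$. Since $J_0=0$, stage $0$ consists only of $\xi_0=x$.

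If $\xi_{n+1}$ has length $0$, it begins a new stage. If it has length $k\ge1$, then $s_{n+1}=s_n$ and
$$h_i^n=h_i^{n+1}\quad(i<k),\qquad h_k^n\in\{0,\,h_k^{n+1}/K\}.\tag{3.15}$$

**Step 2. The cuts.** Let $\xi_{n+1}=(s,h)$ have length $k$. If $k=0$, put $\sigma^n=0\in\mathbb R^m$. Otherwise, put
$$\sigma_i^n=\frac{\theta_is}{Kh_i}\quad(i<k),\qquad \sigma_k^n=\frac{\theta_ks}{h_k},\qquad \sigma_i^n=0\quad(i>k).$$
Define
$$\nu_n=(1,-\sigma^n),\qquad \ell_n(z)=\langle\nu_n,z-\xi_{n+1}\rangle.$$
If $k=0$, then $\ell_n(\xi_n)=\theta s_n$. If $k\ge1$, then (3.15) shows that $\ell_n(\xi_n)$ is either $\theta_ks_n$ or $\theta_ks_n(1-1/K)$. Also, $\sigma_i^nh_i^n\le\theta s_n/K$ and $\sigma_i^n\le\theta/K$ for all $i$. Thus
$$\ell_n(\xi_n)=\theta s_n(1+O(\eta)),\qquad \|\sigma^n\|=O(\eta),\qquad \langle\sigma^n,h^n\rangle=O(\eta)s_n.\tag{3.16}$$

We also claim that
$$\langle\sigma^n,h^{n'}\rangle\ge\theta s_n/2\qquad\text{if }n<n'\text{ and }s_n=s_{n'}.\tag{3.17}$$
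Let $i$ be the first index at which $h^n$ and $h^{n'}$ differ. The vector $h^{n+1}$ lies lexicographically between them, so the length $k$ of $\xi_{n+1}$ is at least $i$. If $k=i$, then $h_i^{n'}\ge h_i^{n+1}$. If $k>i$, then $h_i^{n'}\ge Kh_i^n=Kh_i^{n+1}$. In both cases $\sigma_i^nh_i^{n'}\ge\theta_is_n$, which proves (3.17).

**Step 3. The point $\xi_{n+1}$ is the projection of $x$ onto $\{z:\ell_j(z)\le0\text{ for all }j\le n\}$.**

We first check that every cut is satisfied by all later points. Let $\xi_{j+1}=(s,h)$ have length $k$, and let $(s',h')$ come after it. Then
$$\ell_j(s',h')=s'-s+\langle\sigma^j,h-h'\rangle.$$
This is nonpositive if $k=0$. Suppose that $k\ge1$, and note that $m/K\le\eta$. If $s'<s$, then
$$\ell_j(s',h')\le-\theta s+\theta_ks+m\theta s/K\le0.$$
If $s'=s$, let $i$ be the first index with $h_i'\ne h_i$, so that $h_i'>h_i$. For $i\ge k$, the inequality $\ell_j(s',h')\le0$ is immediate. For $i<k$, we have $h_i'\ge Kh_i$, and hence
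$$\ell_j(s',h')\le-(\theta_i-\theta_k)s+m\theta s/K\le0.$$

Now let $\xi_{n+1}=(s,h)$ have length $k$. The prefixes of its word, of lengths $i=0,\dots,k$, correspond to points $\xi_{n_i+1}$ with $0\le n_i\le n$. Since $\sigma^{n_i}$ is supported on the first $i$ coordinates, $\ell_{n_i}(\xi_{n+1})=0$. Define $\mu_k,\dots,\mu_1$, and then $\mu_0$, by
$$\mu_i=\frac{h_i^2}{\theta_is}-\frac1K\sum_{j=i+1}^k\mu_j,\qquad \mu_0=1-s-\sum_{j=1}^k\mu_j.$$
Because $h_1\ge\dots\ge h_k$ and $K\ge2m$, downward induction gives $0\le\mu_i\le h_i^2/(\theta_is)$ for $i\ge1$. If $k\ge1$, then (3.14) gives $\sum_{i\ge1}\mu_i\le1/2$ and $s\le1/2$. Thus $\mu_0\ge0$, which is also clear for $k=0$.

Comparing coordinates, we find $x-\xi_{n+1}=\sum_{i=0}^k\mu_i\nu_{n_i}$. Therefore every $z$ satisfying the cuts obeys
$$\langle x-\xi_{n+1},z-\xi_{n+1}\rangle=\sum_{i=0}^k\mu_i\ell_{n_i}(z)\le0.$$
This proves the assertion of Step 3.

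**Step 4. The mapping.** Put
$$\zeta_n=\frac{\ell_n(\xi_n)}{\theta\|\nu_n\|^2},\qquad g_n=\zeta_n\nu_n,\qquad v_n=g_n-\tfrac12(s_n,0).$$
By (3.16),
$$\zeta_n=s_n(1+O(\eta)),\qquad \|v_n-\tfrac12(s_n,0)\|=O(\eta)s_n.$$
Let $n<n'$. Expand the inner product below, drop the nonnegative term $\zeta_{n'}\langle\sigma^{n'},h^n\rangle$, and use (3.16) and $s_{n'}\le s_n$. This gives
$$\langle v_n-v_{n'},\xi_n-\xi_{n'}\rangle-\|v_n-v_{n'}\|^2\ge\tfrac14(s_n-s_{n'})^2+\zeta_n\langle\sigma^n,h^{n'}\rangle-O(\eta)s_n^2.\tag{3.18}$$
Either $s_n-s_{n'}\ge\theta s_n$, or (3.17) applies. Hence the right-hand side is nonnegative for sufficiently small $\eta$, uniformly in $n$ and $n'$.

For small $\eta$, the first coordinate of $v_n$ is positive and the others are nonpositive. So, for $w\in\Omega$,
$$\langle v_n,\xi_n-w\rangle-\|v_n\|^2\ge\langle v_n,\xi_n\rangle-\|v_n\|^2\ge\big(\tfrac14-O(\eta)\big)s_n^2.\tag{3.19}$$
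Fix $\eta$ so that the right-hand sides of (3.18) and (3.19) are nonnegative.

Define $Uw=w$ for $w\in\Omega$ and $U\xi_n=\xi_n-2v_n$. Inequalities (3.18) and (3.19) show that $U$ is nonexpansive on $\Omega\cup\{\xi_n:n\ge0\}$. Extend $U$ by (F4), and put
$$S=\tfrac12(U+P_\Omega).$$
Then $S$ is nonexpansive and fixes every point of $\Omega$. For every $z$,
$$\|Sz-P_\Omega z\|=\tfrac12\|Uz-UP_\Omega z\|\le\tfrac12\operatorname{dist}(z,\Omega).$$
Thus $\operatorname{dist}(z,\Omega)\le2\|z-Sz\|$ and $F(S)=\Omega$.

Since $P_\Omega\xi_n=(0,h^n)$, we have $\xi_n-S\xi_n=g_n$. If $x_n=\xi_n$, then $y_n=\xi_n-2\theta g_n$, and
$$\|y_n-z\|\le\|x_n-z\|\iff\langle g_n,\xi_n-z\rangle\ge\theta\|g_n\|^2\iff\ell_n(z)\le0.$$
Step 3 and induction now give $x_n=\xi_n$ for all $n$.

**Step 5. Counting the points.** By (3.14), there is $c_1>0$ such that $\max\{1,J_\tau\}\ge c_1(\tau+1)$ for all $\tau$. Stage $\tau$ contains at least $\max\{1,J_\tau\}^m$ points. If $x_n$ belongs to stage $\tau$, it follows that
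$$n\ge c_1^m\sum_{i=1}^{\tau}i^m\ge\frac{c_1^m\tau^d}{d}.$$
Since $\operatorname{dist}(x_n,\Omega)=(1-\theta)^\tau$, the lower bound follows. □

## 4 Applications

We give three consequences of Section 3. In the first two, the error bound follows from the structure of the data. Call a mapping *piecewise affine* if it is continuous and its graph is a finite union of polyhedra.

**Theorem 4.1.** *In Theorem 1.1, let $H=\mathbb R^d$ and let $C$ be a polyhedron. Suppose that $S$ and $A$ are piecewise affine, and that $f(z,y)=\langle Bz,y-z\rangle$ for a monotone piecewise affine mapping $B:C\to\mathbb R^d$. Then (3.11) holds for some $M,q>0$.*

*Proof.* The projection $P_C$ is piecewise affine. So is $T_1$, because $u=T_1z$ is equivalent to $u=P_C(z-Bu)$. Hence
$$\Phi(z)=\big(z-Sz,\ z-P_C(z-Az),\ z-T_1z\big)\qquad(z\in C)$$
is piecewise affine, and $\Phi^{-1}(0)=\Omega$.

Robinson [16] proved that a multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz at every point. Applied to $\Phi^{-1}$ at $0$, this gives $\kappa>0$ such that $\operatorname{dist}(z,\Omega)\le\kappa\|\Phi(z)\|$ whenever $\|\Phi(z)\|$ is small. Thus a local error bound holds at $p$. If $x\in\Omega$, the sequence is constant. Otherwise, Theorem 3.3 applies. □

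The second result concerns the split feasibility problem, with the mapping used by Byrne [7]. Both $H$ and $C$ may be infinite dimensional.

**Theorem 4.2.** *Let $G:H\to\mathbb R^d$ be a nonzero bounded linear operator, and let $Q\subset\mathbb R^d$ be closed and convex with $0\in\operatorname{int}(GC-Q)$. Put $\Omega=\{z\in C:Gz\in Q\}$. Starting from $x_0=x\in C$ and $C_0=C$, define*
$$\begin{cases}y_n=x_n-(1-\alpha_n)\|G\|^{-2}G^*(Gx_n-P_QGx_n),\\ C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=P_{C_{n+1}}x,\end{cases}$$
*where $0\le\alpha_n\le c<1$. Then $\|x_n-P_\Omega x\|\le M\exp(-qn^{1/d})$ for some $M,q>0$ and all $n$.*

*Proof.* The mapping $S=I-\|G\|^{-2}G^*(I-P_Q)G$ is nonexpansive, since $G^*(I-P_Q)G$ is $\|G\|^{-2}$-inverse-strongly monotone. The iteration is (1.1) with $f=0$ and $A=0$, and (3.9) holds with $V=G^*\mathbb R^d$. We verify the error bound by Robinson's convexity argument [15].

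Choose a cube $[-\delta,\delta]^d\subset GC-Q$ with $\delta>0$. Representing its vertices and taking a convex hull, we find a bounded set $D\subset C$ such that the cube lies in $GD-Q$.

Let $z\in C$, and suppose that $e=Gz-P_QGz\ne0$. Choose $z'\in D$ and $y'\in Q$ with $Gz'-y'=-\delta e/\|e\|$. For $t=\|e\|/(\delta+\|e\|)$,
$$G((1-t)z+tz')=(1-t)P_QGz+ty'\in Q.$$
Hence $\operatorname{dist}(z,\Omega)\le\|z-z'\|\,\|e\|/\delta$. On the other hand,
$$\|e\|^2\le\langle e,G(z-P_\Omega z)\rangle\le\|G\|^2\|z-Sz\|\operatorname{dist}(z,\Omega).$$
Together, these inequalities show that $F(S)=\Omega$ and that $\operatorname{dist}(z,\Omega)\le\kappa\|z-Sz\|$ on each bounded subset of $C$, for a suitable $\kappa$. If $x\in\Omega$, the sequence is constant. Otherwise, Theorem 3.3 applies. □

Finally, the slow behaviour in Theorem 3.5 cannot occur when the solution is unique.

**Theorem 4.3.** *In Theorem 1.1, suppose that $C$ is finite dimensional, $\Omega=\{p\}$, and a local error bound holds at $p$. Then $\|x_n-p\|\le M\exp(-qn)$ for some $M,q>0$ and all $n$.*

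*Proof.* Assume $R=\|x-p\|>0$, and let $d$ be the dimension of $C$. By (3.13) and Lemma 3.2, there is $\gamma>0$ such that
$$\|x_m-x_n\|\ge\tfrac12\|x_n-y_n\|\ge\gamma\|x_n-p\|\qquad(m>n).$$
By (F3), for each $k\ge0$ at most $N=\lceil(1+4/\gamma)^d\rceil$ indices satisfy
$$2^{-k-1}R<\|x_n-p\|\le2^{-k}R.$$
Thus one of $x_0,\dots,x_{kN}$ lies within $2^{-k}R$ of $p$. By (2.2), $\|x_n-p\|^2\le2^{1-k}R^2$ for all $n\ge kN$. □
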